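# Fast, Nearly Dimension-Free Rates for Geometry-Aware Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on $K$ classes can predict other classes if its probabilities are used as weights in a Fréchet mean over a metric label space. Roberts et al. introduced this rule, called Loki. For $d$-dimensional Gaussian features and $n$ examples, they bounded its risk by a baseline plus an estimation term of order at least $d\sqrt{K/n}$. We improve both parts of their theorem. (i) For the same predictor, assumptions and baseline, the estimation term decays as $K/n$, and the dimension enters only through a term $e^{-cn/(dK)}$. No margin or curvature condition is needed. (ii) Loki can attain our leading term, and no learner reaches the baseline before $n$ is of order $K(d+h^2)$, where $h$ is the covering radius of the observed means. (iii) When label distances are Lipschitz in the means, we remove the dimension from the limiting error and lower the constant on $h^2$ from $4$ to the optimal $1$. With balanced sample means and $d\ge\log K$, the resulting rate is minimax.

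## 1 Introduction

Label spaces are often much larger than the set of classes for which training data exist. Roberts et al. [1] proposed an inexpensive remedy: keep the classifier, and output the label with the smallest probability-weighted squared distance to the observed classes. Their adaptor, Loki, requires no retraining and applies to any finite label metric.

How much data does this rule need? The main theorem of [1] asks for roughly $d^2/\varepsilon^2$ examples per class to come within $\varepsilon$ of a baseline risk. Its explicit version of the baseline grows linearly in $d$, even with unlimited data. Both dependencies are severe for pretrained embeddings.

The obstacle to a better analysis is that a Fréchet mean in a general metric space is discontinuous in its weights. A tiny change in the probabilities can move the prediction across the whole space. Bounding this effect by the $\ell_1$ error of the probabilities, as in [1], cannot give a rate faster than $n^{-1/2}$.

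We show that, despite these jumps, the distance from the prediction to the true label lies below an *affine* function of the unnormalized weights. Estimation errors of opposite signs then cancel on average. The dependence on $d$ and $\varepsilon$ of the per-class sample size drops from $d^2/\varepsilon^2$ to $d\log(1/\varepsilon)+1/\varepsilon$. A separate argument, based on Gaussian integration by parts, sharpens the explicit baseline. We prove lower bounds for both results.

## 2 Background

We begin with the model of [1] and its known guarantees, and then turn to related results.

**Problem Setting.** Let $(\mathcal Y,\rho)$ be a finite metric space of diameter $D$. Features of class $y$ have law $\mathcal N(\mu_y,I_d)$. The $n$ training pairs are i.i.d., with labels uniform on $\Lambda=\{y_1,\dots,y_K\}$, where $K\ge2$. The independent test pair $(x,y_*)$ has its label uniform on $\mathcal Y$. (Our upper bounds hold for any law of $y_*$.) Write $\mu_i=\mu_{y_i}$ and
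$$m=\frac nK,\qquad h=\max_{y\in\mathcal Y}\min_{i}\|\mu_y-\mu_i\|.$$
For a failure probability $\delta\in(0,1)$, the sample-size condition of [1] is
$$m\ge24\log(4dK/\delta).\tag{1}$$
The letters $c,C$ denote positive universal constants that may change from line to line.

**Fréchet Mean Estimator.** Given estimates $\hat\mu_i$, the exact and fitted probability vectors are
$$p_i(x)\propto e^{-\|x-\mu_i\|^2/2},\qquad q_i(x)\propto e^{-\|x-\hat\mu_i\|^2/2}.$$
Loki outputs a minimizer $\hat y$ over $\mathcal Y$ of $\Psi_q(z)=\sum_iq_i\rho^2(z,y_i)$, with fixed tie breaking. Its risk, conditional on training, and the baseline of [1] are
$$\mathcal R=\mathbb E\,\rho^2(y_*,\hat y),\qquad \mathcal C_\Lambda=4\,\mathbb E\,\Psi_{p(x)}(y_*).$$

We allow three estimators, each set to zero if its class has too few examples:

- The *median of means* of [1] splits a class into $k$ equal blocks, discarding the remainder, and takes the coordinatewise median of the block means. Here $k$ is the least odd integer that is at least $4\log(4dK/\delta)$.
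- The *sample mean* averages the whole class.
- The *balanced mean* averages the first $\lceil m/2\rceil$ examples of the class.

An instance is *$L$-compatible* if $\rho(y,z)\le L\|\mu_y-\mu_z\|$ for all labels $y,z$.

### 2.1 Relation to Prior Work

**Geometry-Aware Adaptation.** To our knowledge, the best previous guarantee is [1, Theorem 4.1]. Under (1), with probability at least $1-\delta$,
$$\mathcal R\le\mathcal C_\Lambda+CD^2\big(\sqrt d+h+\sqrt{\log K}\big)\sqrt{\frac{d\log(4dK/\delta)}{m}}.\tag{2}$$
For $L$-compatible instances it also gives
$$\mathcal R\le4L^2G^2+CL^2G\sqrt{\frac{d\log(4dK/\delta)}{m}},\qquad G=2\sqrt d+h+\sqrt{2\log K}.\tag{3}$$
These are the sharper forms from the appendix of [1]. Its main text replaces $h$ by the upper bound $2R/(K^{1/d}-1)$ for means in a ball of radius $R$. The same substitution can be made in our upper bounds.

**Fast Rates and Structured Prediction.** Plug-in rules for structured outputs are analyzed in [2]. Margin conditions give fast excess-risk rates in classification [3] and structured prediction [4]. Lecué and Mendelson [5] obtain fast rates for empirical risk minimization without such conditions, by inflating the benchmark. Our result shares that spirit, since $\mathcal C_\Lambda$ is an inflated benchmark, but we do not inflate it further. Rates of order $1/n$ for Fréchet means are known under curvature assumptions [6, 7], which a general finite metric lacks.

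**Gaussian Classification.** The scale $\log K+\sqrt{d\log K/m}$ is known as the squared separation needed to classify [8] or cluster [9] with $K$ Gaussian classes. We show that it also governs metric risk, with unobserved classes and no separation assumption. The corresponding part of our lower bound is a Fano argument of the kind used in this literature.

## 3 Framework

Our analysis rests on a deterministic property of Fréchet means. Fix a label $y$ and a probability vector $p$ on $\Lambda$. Put
$$a_i=\rho(y,y_i),\qquad \bar a=\sum_ip_ia_i,\qquad s^2=\sum_ip_i(a_i-\bar a)^2,$$
so that $\Psi_p(y)=\bar a^2+s^2$. For $\zeta\ge0$, call $z$ a *$\zeta$-minimizer* for $q$ if $\Psi_q(z)\le\min\Psi_q+\zeta^2$.

**Lemma 3.1 (Affine majorant).**

(a) For any probability vector $q$, every $\zeta$-minimizer $z$ satisfies $\rho(y,z)\le2\sum_iq_ia_i+\zeta$.

(b) There is a vector $\beta=\beta(y,p,\zeta)\in\mathbb R^K$, measurable in $p$, with $\sum_ip_i\beta_i^2\le5s^2$ and the following property. If $W\in[\frac{19}{20},\frac{21}{20}]^K$ and $q_i\propto p_iW_i$, then every $\zeta$-minimizer $z$ for $q$ satisfies
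$$\rho(y,z)\le2\bar a+\sum_ip_i\beta_i(W_i-1)+2\zeta.$$

Part (a) is elementary. The point of part (b) is that one $\beta$ serves all $W$, with no quadratic remainder. In the Gaussian model, $W_i$ is a likelihood ratio, so the linear term nearly averages to zero. Its square fits inside the gap $4s^2$ between $4\bar a^2$ and $4\Psi_p(y)$.

From now on, $\bar a$ and $s$ are evaluated at $y=y_*$ and $p=p(x)$. With $\mathcal V=\mathbb Es^2$, we have $\mathcal C_\Lambda=4\mathbb E\bar a^2+4\mathcal V$.

## 4 Theoretical Results

**Challenges and Opportunities.** The bounds (2) and (3) leave three questions:

1. How quickly does the risk reach the baseline?
2. Which parts of the sample requirement are unavoidable?
3. What is the best possible risk when features and labels have compatible geometry?

We take them in order. All proofs are in Appendix A.

### 4.1 Sample Complexity

**Theorem 4.1 (Fast rate for Loki).** Assume (1), and use any of the three estimators. With probability at least $1-\delta$,
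$$\mathcal R\le\mathcal C_\Lambda-2\mathcal V+CD^2\left[\frac{(1+h^2)\log(4/\delta)}{m}+\Big(\frac{\log K}{m}\Big)^2+e^{-cm/d}\right].$$

The bracket is at most a constant times the *square* of the factor multiplying $D^2$ in (2). Once $m\ge C(d\log(2d)+\log^2K)$, the first term dominates and the rate is free of the dimension. For $\varepsilon\le1/2$, we obtain $\mathcal R\le\mathcal C_\Lambda+\varepsilon D^2$ with
$$m=O\Big(\frac{(1+h^2)\log(4/\delta)}{\varepsilon}+\frac{\log K}{\sqrt\varepsilon}+d\log\frac1\varepsilon\Big).$$
In comparison, (2) requires $m$ of order $d(d+h^2+\log K)\log(4dK/\delta)/\varepsilon^2$.

### 4.2 Lower Bounds

A *learner* is any procedure, possibly randomized, that produces a predictor from $(\mathcal Y,\rho)$, $\Lambda$ and the training data. It is not given the means.

**Theorem 4.2 (Tightness).** Let $K\ge2$.

(a) Let $d=1$ and $\delta\le10^{-4}$. Assume (1) and $64\log m\le h^2\le m/(25\log(1/\delta))$. There is an instance with covering radius $h$ on which Loki with sample means satisfies, with probability greater than $\delta$,
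$$\mathcal R\ge\mathcal C_\Lambda+cD^2\,\frac{h^2\log(1/\delta)}{m}.$$

(b) Let $d\ge1$, $h\ge0$ and $m\le c(d+h^2)$. For every learner, there is an instance with covering radius at most $h$ on which $\mathcal R\ge\mathcal C_\Lambda+D^2/6$ with probability at least $1/4$.

In its range, part (a) matches the leading term of Theorem 4.1 jointly in $D,h,K,n$ and $\delta$. Part (b) covers all learners. Together with Theorem 4.1, it shows that the sample complexity for small constant $\varepsilon$ and $\delta$ is $\Theta(K(d+h^2))$ whenever $d+h^2\ge\log K$.

### 4.3 Optimal Risk for Compatible Metrics

**Theorem 4.3 (Explicit risk bound).** Assume (1) and $L$-compatibility. With probability at least $1-\delta$,
$$\mathcal R\le L^2\big(h+C\sqrt{h\gamma}+C\gamma\big)^2.$$
For all three estimators one may take $\gamma^2=\log K+d/m$. For balanced means one may take $\gamma^2=\log K+\sqrt{d\log K/m}$.

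Unlike (3), this bound has no dependence on $d$ as $n\to\infty$. When $h\gg\gamma$, it equals $(1+o(1))L^2h^2$, whereas (3) is at least $4L^2h^2$.

**Theorem 4.4 (Minimax lower bound).** Let $K\ge4$, $d\ge\log K$, $h\ge0$, $L>0$ and $\eta\in(0,1)$. For every learner, there is an $L$-compatible instance with covering radius at most $h$ on which, with probability at least $1/4$,
$$\mathcal R\ge L^2\max\Big\{(1-\eta)h^2,\ c\big(\log K+\sqrt{d\log K/m}\big)\Big\}.$$

In this range, under (1) and for $\delta<1/4$, the minimax risk therefore has order
$$L^2\Big(h^2+\log K+\sqrt{dK\log K/n}\Big).$$
Loki with balanced means attains it, with the optimal leading constant when $h$ dominates.

## 5 Conclusion

The estimation error of Loki relative to its baseline decays as $1/n$ in every finite label metric, and the effect of the dimension fades exponentially. For compatible metrics with $d\ge\log K$, no learner improves on the order of its worst-case risk. Lemma 3.1 uses only the triangle inequality, so it may be useful for other feature models.

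## Appendix A: Deferred Proofs

We prove the results in the order stated, and discuss their limitations in Appendix B. We use the following published facts, in which $g$ is a standard Gaussian vector.

- **Concentration and isoperimetry [10].** A $1$-Lipschitz function of $g$ exceeds its mean by more than $\sqrt{2t}$ with probability at most $e^{-t}$. If $\mathbb P(g\in A)\ge1/2$, then $g$ lies within $\sqrt{2t}$ of a point of $A$ with probability at least $1-e^{-t}$.
- **Contraction [11].** If a density $e^{-V}$ on $\mathbb R$ has $V''\ge\kappa>0$, the increasing map that transports $\mathcal N(0,1)$ to it is $\kappa^{-1/2}$-Lipschitz.
- **Chi-square tails [12].** $\mathbb P(|\chi^2_d-d|>2\sqrt{dt}+2t)\le2e^{-t}$.

### A.1 Proof of Lemma 3.1 (affine majorant)

Write $a_q=\sum_iq_ia_i$. For a label $z$ with $r=\rho(y,z)$, the triangle inequality gives $S_i(z):=\rho^2(z,y_i)-(r-a_i)^2\ge0$. Moreover,
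$$\Psi_q(z)-\Psi_q(y)=r(r-2a_q)+\sum_iq_iS_i(z).\tag{4}$$
For a $\zeta$-minimizer the left side is at most $\zeta^2$. This rules out $r>2a_q+\zeta$ and proves (a).

**Comparing minimizers.** Call $(q,z)$ *admissible* if it is as in part (b) for some $W$. Choose an admissible $(q',z')$ that maximizes $r_0=\rho(y,z')$. By compactness, $r_0$ is upper semicontinuous in $p$, and hence measurable.

Take any admissible $(q,z)$, and let $r=\rho(y,z)$ and $\xi=2a_q+\zeta-r\ge0$. We claim that
$$0\le r_0-r\le4\xi+3\zeta.\tag{5}$$
Note that $q'_i\le(21/19)^2q_i\le\frac54q_i$ for every $i$.

If $r<\zeta$ or $r\le\frac32a_q$, then $\xi\ge a_q/2$. By (a), $r_0-r\le\frac52a_q+\zeta-r\le2\xi$.

Otherwise $r\ge\zeta$ and $r>\frac32a_q$. Equation (4) then gives $\sum_iq_iS_i(z)\le r\xi$. Apply (4) to both sides of $\Psi_{q'}(z')\le\Psi_{q'}(z)+\zeta^2$ to get
$$(r_0-r)(r_0+r-2a_{q'})\le\sum_iq_i'S_i(z)+\zeta^2\le\tfrac54r\xi+r\zeta.$$
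Since $2a_{q'}\le\frac52a_q<\frac53r$, the second factor on the left is at least $r/3>0$. This proves (5).

**Choosing $\beta$.** If $r_0\le2\bar a+\zeta$, take $\beta=0$. Otherwise take $\beta_i=2a_i-r_0+\zeta$. We have $|q_i'-p_i|\le\frac2{19}p_i$, so $|a_{q'}-\bar a|\le s/8$. By (a), $0<r_0-\zeta-2\bar a\le s/4$. Hence
$$\sum_ip_i\beta_i^2=4s^2+(r_0-\zeta-2\bar a)^2\le5s^2.$$
Let $B=\sum_ip_iW_i$. A direct calculation and (5) give
$$2\bar a+\sum_ip_i\beta_i(W_i-1)=r-\zeta+B\xi-(B-1)(r_0-r)\ge r-\zeta+\tfrac{19}{20}\xi-\tfrac1{20}(4\xi+3\zeta)\ge r-2\zeta.\qquad\square$$

### A.2 Proof of Theorem 4.1 (fast rate for Loki)

We first describe the estimation errors and localize the exact probabilities. We then show that the likelihood ratios are nearly bounded and nearly unbiased, and apply Lemma 3.1.

Let $n_i$ be the number of examples of $y_i$. By (1) and the Chernoff bound, $\min_in_i\ge m/2$ except with probability $Ke^{-m/8}\le\delta/4$. We condition on training labels with this property. Put $\Delta_i=\hat\mu_i-\mu_i$ and $\Delta=(\Delta_i)_i\in\mathbb R^{dK}$.

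**Lemma A.1 (Estimation errors).** For $\tau=C/m$, we can write $\Delta_{ij}=\varphi_i(g_{ij})$, where the $g_{ij}$ are independent standard Gaussians and each $\varphi_i$ is odd and $\sqrt\tau$-Lipschitz.

*Proof.* This is immediate for the two averages. The median of $k$ standard Gaussians, for $k$ odd, has density $e^{-V}\propto(\Phi(1-\Phi))^{(k-1)/2}\Phi'$, where $\Phi$ is the normal distribution function. The function $-(\log(\Phi(1-\Phi)))''$ is continuous and positive, and it tends to $1$ at $\pm\infty$. Hence $V''\ge ck$. The contraction theorem gives a $C/\sqrt k$-Lipschitz transport map, which is odd by symmetry. By (1), $n_i\ge2k$, so each block has at least $n_i/(2k)$ examples. Rescaling proves the claim. $\square$

In particular, $\Delta_{ij}$ is symmetric and $|\Delta_{ij}|\le\sqrt\tau|g_{ij}|$. It follows that $\mathbb E_\Delta e^{\langle u,\Delta_i\rangle}\le e^{\tau\|u\|^2/2}$ for every $u$.

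Write $x=\mu_{y_*}+Z$, $v_i=\mu_{y_*}-\mu_i$ and $u_i=x-\mu_i=Z+v_i$. Draw an auxiliary index $I\sim p(x)$. The expectation $\mathbb E$ and the norms $\|\cdot\|_{L^r}$ refer to $(y_*,Z,I)$, which is independent of $\Delta$. Set
$$\ell=\log(4/\delta),\qquad H^2=1+h^2+\log K,\qquad \sigma^2=\tau\big(d+\log K+(1+h^2)\ell\big).$$

**Lemma A.2 (Localization).**

(a) $\mathbb E\|v_I\|^{16}\le CH^{16}$. Also, $\mathbb Ee^{\theta\|u_I\|^2}\le Ce^{C\theta(d+H^2)}$ for $0\le\theta\le1/128$.

(b) If the fixed vectors $e_i$ satisfy $\sum_i\|e_i\|^2\le1$, then $\mathbb Ee^{\alpha|\langle u_I,e_I\rangle|}\le Ce^{C(\alpha h+\alpha^2)}$ for all $\alpha\ge0$. In particular, $\|\langle u_I,e_I\rangle\|_{L^2}\le C(1+h)$.

*Proof.* Fix $y_*$ and choose $j$ with $\|v_j\|\le h$. Since $p_i\le(p_i/p_j)^{1/4}$,
$$\mathbb E_Zp_i\le\exp\Big(\frac{\|v_i-v_j\|^2}{32}-\frac{\|v_i\|^2-\|v_j\|^2}8\Big)\le\exp\Big(\frac{3h^2-\|v_i\|^2}{16}\Big).\tag{6}$$
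Summing over $i$ gives $\mathbb P(\|v_I\|^2>3h^2+16\log K+16t)\le e^{-t}$. Part (a) follows from this tail bound, the inequality $\|u_I\|^2\le2\|Z\|^2+2\|v_I\|^2$, and Cauchy–Schwarz.

For (b), let $\psi=\cosh-1$. Then $e^{|b|}\le2+2\psi(b)$, and $\psi(tb)\le t^2\psi(b)$ for $|t|\le1$. Writing $e_i=\|e_i\|\hat e_i$ with $\hat e_i$ a unit vector,
$$\mathbb Ee^{\alpha|\langle u_I,e_I\rangle|}\le2+2\sum_i\|e_i\|^2\,\mathbb E\big[p_ie^{\alpha|\langle u_i,\hat e_i\rangle|}\big].$$
Given $y_*$, Cauchy–Schwarz bounds the last expectation by $\sqrt2e^{\alpha^2}e^{\alpha\|v_i\|}(\mathbb E_Zp_i)^{1/2}$. If $\|v_i\|\le3h$, the product of the last two factors is at most $e^{3\alpha h}$. Otherwise (6) bounds it by $e^{\alpha\|v_i\|-\|v_i\|^2/48}\le e^{12\alpha^2}$. The $L^2$ bound follows by taking $\alpha=1/(1+h)$. $\square$

We have $q_i\propto p_iW_i$, where
$$W_i=\exp\big(\langle u_i,\Delta_i\rangle-\tfrac12\|\Delta_i\|^2\big).$$
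Let $\widetilde W_i$ be the point of $[\frac{19}{20},\frac{21}{20}]$ closest to $\exp(\langle u_i,\Delta_i\rangle-\frac12\min\{\|\Delta_i\|^2,1\})$.

Below we choose a small universal constant $c_1$, and then a small universal constant $c_0$. If $\sigma^2>c_0$, the bracket in Theorem 4.1 is bounded below by a positive constant, and the theorem follows from $\mathcal R\le D^2$. So assume $\sigma^2\le c_0$, and put
$$\lambda=c_1\min\{\sigma^{-2},\tau^{-1/2}\}.$$
For $c_0$ small enough, $\lambda\ge c_1/\sigma\ge2$.

**Lemma A.3 (Clipping).** Let $\omega=Ce^{-\lambda/84}$. Then $\mathbb E_\Delta\mathbb E(W_I-\widetilde W_I)^2\le\omega^2$. Moreover, $\|W_I-\widetilde W_I\|_{L^2}\le\omega$ with probability at least $1-\delta/4$.

*Proof.* Let $U(\Delta)=|\langle u_I,\Delta_I\rangle|+\|\Delta_I\|^2$. If $U\le1/21$, then $W_I=\widetilde W_I$. In all cases $|W_I-\widetilde W_I|\le2e^U$. Therefore
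$$(W_I-\widetilde W_I)^2\le4e^{-(\lambda-2)/21}e^{\lambda U}.\tag{7}$$
For small $c_1$, Cauchy–Schwarz and Lemmas A.1 and A.2(a) give
$$\mathbb E_\Delta\mathbb Ee^{4\lambda U}\le\big(2\,\mathbb Ee^{32\lambda^2\tau\|u_I\|^2}\big)^{1/2}(1-16\lambda\tau)^{-d/4}\le Ce^{C\lambda^2\sigma^2}.\tag{8}$$

By Markov's inequality, the set of $\Delta'$ for which $\mathbb Ee^{4\lambda U(\Delta')}$ is at most twice this bound has probability at least $1/2$. By isoperimetry and Lemma A.1, with probability at least $1-\delta/4$ we can write $\Delta=\Delta'+\Delta''$, with $\Delta'$ in this set and $\|\Delta''\|^2\le2\tau\ell$. Then
$$U(\Delta)\le2U(\Delta')+|\langle u_I,\Delta''_I\rangle|+4\tau\ell.$$
Cauchy–Schwarz and Lemma A.2(b), with $\alpha=2\lambda\sqrt{2\tau\ell}$, yield
$$\mathbb Ee^{\lambda U(\Delta)}\le Ce^{C(\lambda^2\sigma^2+\lambda\sigma)}.\tag{9}$$
The final exponents in (8) and (9) are at most $C(c_1+\sqrt{c_0})\lambda$. We choose the constants so that this is at most $\lambda/42$. Both claims now follow from (7). $\square$

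**Lemma A.4 (Bias).** $\|\mathbb E_\Delta W_I-1\|_{L^2}\le C\tau(\sqrt d+H^2)$.

*Proof.* Let $\xi$ be a coordinate of $\Delta_i$, with variance $\nu_i\le\tau$. Define
$$f_i(t)=\mathbb E_\xi e^{t\xi-\xi^2/2}=\mathbb E_\xi\big[\cosh(t\xi)e^{-\xi^2/2}\big].$$
We claim that, for all real $t$,
$$\big|\log f_i(t)-\tfrac12\nu_i(t^2-1)\big|\le C\tau^2(1+t^4).\tag{10}$$
Taylor's theorem gives
$$\big|\cosh(t\xi)e^{-\xi^2/2}-1-\tfrac12(t^2-1)\xi^2\big|\le C(1+t^4)\xi^4\cosh(t\xi).$$
If $\tau(1+t^2)$ is below a small constant, taking expectations and then logarithms proves (10). Otherwise (10) follows from $-\tau/2\le\log f_i(t)\le\tau t^2/2$, where the lower bound is Jensen's inequality.

Let $G=\mathbb E_\Delta W_I=\prod_jf_I(u_{Ij})$. Summing (10) over the coordinates gives
$$|\log G|\le\tau\big|\|u_I\|^2-d\big|+C\tau^2\Big(d+\sum_jZ_j^4+\|v_I\|^4\Big).$$
Put $\hat v_i=v_i/\|v_i\|$, or $\hat v_i=0$ if $v_i=0$. Then
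$$\big|\|u_I\|^2-d\big|\le\big|\|Z\|^2-d\big|+2\|v_I\|\max_i|\langle Z,\hat v_i\rangle|+\|v_I\|^2.$$
The first term has $L^4$ norm $O(\sqrt d)$, and the maximum has $L^8$ norm $O(\sqrt{\log K})$. By Lemma A.2(a),
$$\|\log G\|_{L^4}\le C\tau(\sqrt d+H^2)+C\tau^2(d+H^4)\le C\tau(\sqrt d+H^2).$$
Finally, $G\le e^{\tau\|u_I\|^2/2}$, so $|G-1|\le|\log G|\,e^{\tau\|u_I\|^2/2}$. The last factor has bounded $L^4$ norm by Lemma A.2(a), and Hölder's inequality finishes the proof. $\square$

**Linearizing the risk.** Set $\zeta=D\omega^{1/3}$, and take $\beta=\beta(y_*,p(x),\zeta)$ from Lemma 3.1. This vector does not depend on the training data. Let $\tilde q_i\propto p_i\widetilde W_i$ and
$$X=\sum_ip_i|W_i-\widetilde W_i|,\qquad T=\sum_ip_i\beta_i(\widetilde W_i-1).$$
Then $\|q-\tilde q\|_1\le2X/\sum_ip_i\widetilde W_i\le3X$, and $T^2\le5s^2/400\le s^2$.

Since $|\Psi_q-\Psi_{\tilde q}|\le\frac12D^2\|q-\tilde q\|_1$ everywhere, $\hat y$ is a $\zeta$-minimizer for $\tilde q$ whenever $3X\le\omega^{2/3}$. In that case Lemma 3.1 gives $\rho(y_*,\hat y)\le2\bar a+T+2\zeta$. Also, $r^2\le(r-2\zeta)_+^2+4D\zeta$ for $0\le r\le D$. So in every case
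$$\rho^2(y_*,\hat y)\le(2\bar a+T)^2+4D\zeta+D^2\mathbf 1\{3X>\omega^{2/3}\}.$$
On the event of Lemma A.3 we have $\mathbb EX\le\omega$. Markov's inequality gives
$$\mathcal R\le4\mathbb E\bar a^2+\mathcal V+4F(\Delta)+7D^2\omega^{1/3},\qquad F(\Delta)=\mathbb E\big[\bar a\beta_I(\widetilde W_I-1)\big].\tag{11}$$

**Controlling the linear term.** We have $\|\bar a\beta_I\|_{L^2}\le D\sqrt{5\mathcal V}$. By Lemmas A.3 and A.4,
$$|\mathbb E_\Delta F|\le CD\sqrt{\mathcal V}\,\big(\tau(\sqrt d+H^2)+\omega\big).$$
The definition of $\widetilde W$ gives
$$|\widetilde W_i(\Delta)-\widetilde W_i(\Delta')|\le\tfrac{21}{20}\big(|\langle u_i,\Delta_i-\Delta_i'\rangle|+\|\Delta_i-\Delta_i'\|\big).$$
By Lemma A.2(b), $F$ is therefore Lipschitz with constant $CD\sqrt{\mathcal V}(1+h)$. By Gaussian concentration, with probability at least $1-\delta/4$,
$$4F\le CD\sqrt{\mathcal V}\,b\le\mathcal V+CD^2b^2,\qquad b=(1+h)\sqrt{\tau\ell}+\tau(\sqrt d+H^2)+\omega.$$
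Substituting in (11) gives $\mathcal R\le\mathcal C_\Lambda-2\mathcal V+CD^2(b^2+\omega^{1/3})$.

**Simplifying the remainder.** Because $\sigma\le1$, we have $\tau^2d\le\tau$ and $\tau^2(1+h^2)^2\le\tau(1+h^2)$. Furthermore,
$$\omega^2+\omega^{1/3}\le C\big(e^{-c/\sigma^2}+e^{-c/\sqrt\tau}\big)\le C\big(e^{-c/(\tau d)}+(\tau\log K)^2+\tau(1+h^2)\ell\big).$$
The last step bounds $\sigma^2$ by three times its largest summand and uses $e^{-c/t}\le C\min\{t,t^2\}$. The three failure probabilities sum to less than $\delta$, and $\tau=C/m$. This proves Theorem 4.1. $\square$

### A.3 Proof of Theorem 4.2 (tightness)

**Part (a): construction.** Put
$$\theta=\sqrt{\frac{\log(1/\delta)}{4m}},\qquad\eta=\frac{\theta h}6,\qquad r=2+2\eta^2.$$
The assumptions give $\theta h\le1/10$ and $h\ge4$. Add to $\Lambda$ the labels $w_1,\dots,w_M$ and $z$. Let $\rho$ be the shortest-path metric for the following edges:

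- Each $w_j$ is joined to $y_1$ with length $1+\eta$ and to $y_2$ with length $1-\eta$.
- The label $z$ is joined to $y_1$ with length $r-1-\eta$ and to $y_2$ with length $r-1+\eta$.
- Each of $y_3,\dots,y_K$ is joined to every other label with length $2$.

Then $\rho(y_1,y_2)=2$ and $D=\rho(w_j,z)=r$. Give $y_1,y_2,z$ the mean $0$, each $w_j$ the mean $h$, and the remaining labels a large mean $A$. As $A,M\to\infty$, dominated convergence gives $\mathcal C_\Lambda\to4(1+\eta^2)$.

**The training event.** With probability at least $1/2$, all $n_i\ge m/2$ and $n_1,n_2\le2m$. Given such counts, $\hat\mu_1-\hat\mu_2$ is a centered Gaussian with variance in $[1/m,4/m]$. It lies in $[\theta,2\theta]$ with probability at least
$$\frac{\theta\sqrt m}{2\sqrt{2\pi}}e^{-2\theta^2m}\ge\frac{\sqrt\delta}{11}.$$
Also, $\max_i|\Delta_i|\le1$ except with probability $2Ke^{-m/4}\le\delta$. These conditions hold together with probability at least $\frac12(\sqrt\delta/11-\delta)>\delta$.

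**The risk.** On this event, suppose $y_*=w_j$ and $|Z|\le h/4$. Then
$$\log\frac{q_1}{q_2}=(\hat\mu_1-\hat\mu_2)\Big(x-\frac{\hat\mu_1+\hat\mu_2}2\Big)\in\Big[\frac{\theta h}2,\,3\theta h\Big].$$
The other weights tend to zero uniformly as $A\to\infty$. In the limit, $q_1-q_2=\tanh(\frac12\log(q_1/q_2))\in[\theta h/5,\,0.15]$. Every observed label then has objective at least $1.7$, while for every $j$,
$$\Psi_q(w_j)\le(1+\eta)^2<1.1,\qquad\Psi_q(z)-\Psi_q(w_j)=2r\eta\big(\eta-(q_1-q_2)\big)<0.$$
These gaps are uniform, so Loki outputs $z$ for all large $A$. Hence, as $A,M\to\infty$,
$$\mathcal R-\mathcal C_\Lambda\ge(1-2e^{-h^2/32})r^2-4(1+\eta^2)-o(1)\ge4\eta^2-9m^{-2}-o(1).$$
Since $\eta^2=h^2\log(1/\delta)/(144m)\ge9m^{-2}$, this is at least $2\eta^2$ for suitable finite $A$ and $M$. As $D\le3$, part (a) follows.

**Part (b): construction.** Let $t>0$ solve $t(t+h)=10$, and draw $\theta$ uniformly from $\{\pm t/\sqrt d\}^d$. Form two groups of labels:

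- Group $+$ contains $y_1$, with mean $\theta$, and $M$ unobserved labels with mean $(1+h/t)\theta$. It also contains $y_3,\dots,y_K$, with a common distant mean that does not depend on $\theta$.
- Group $-$ contains $y_2$, with mean $-\theta$, and $M$ unobserved labels with mean $-(1+h/t)\theta$.

Distinct labels are at distance $D$ across groups and at an arbitrarily small distance within a group. For an unobserved test label in group $+$,
$$\mathbb E_Zp_2\le\tfrac12\mathbb E_Z\sqrt{p_2/p_1}=\tfrac12e^{-t(t+h)+t^2/2}\le\tfrac12e^{-5}.$$
The same bound holds for $p_1$ in group $-$. Since $2e^{-5}<1/50$, the free parameters can be chosen so that $\mathcal C_\Lambda\le D^2/50$ for every $\theta$.

**Indistinguishability.** Condition on the training labels, and put $n'=n_1+n_2$. The training features have a sufficient statistic $S\sim\mathcal N(\sqrt{n'}\theta,I_d)$. Let $P_\pm$ be the law of $(S,x)$, averaged over $\theta$, for an unobserved test label in group $\pm$. These two laws have the same marginals; call the product of the marginals $P_0$. With $\alpha=t\sqrt{n'/d}$ and $\alpha'=(t+h)/\sqrt d$,
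$$\frac{dP_\pm}{dP_0}=\prod_{j=1}^d\big(1\pm\tanh(\alpha S_j)\tanh(\alpha'x_j)\big).$$
For a standard Gaussian $g$,
$$\mathbb E\tanh^2(\alpha S_j)=e^{-\alpha^2/2}\,\mathbb E[\sinh(\alpha g)\tanh(\alpha g)]\le e^{-\alpha^2/2}\,\mathbb E[\alpha g\sinh(\alpha g)]=\alpha^2.$$
The same calculation applies to $x_j$. Bounding the KL divergence by the $\chi^2$ divergence in each coordinate,
$$\mathrm{KL}(P_\pm\|P_0)\le d\alpha^2\min\{1,\alpha'^2\}\le\frac{100n'}{\max\{d,h^2\}}.$$

Since $\mathbb En'=2m$, Pinsker's inequality bounds the average total variation distance between $P_+$ and $P_-$ by $20\sqrt{m/\max\{d,h^2\}}$. This is at most $1/10$ for small $c$. Every learner therefore picks the wrong group with probability at least $0.45$ on unobserved labels.

For large $M$, some $\theta$ thus gives expected risk at least $0.44D^2$. Because $\mathcal R\le D^2$, we get $\mathcal R\ge D^2/5\ge\mathcal C_\Lambda+D^2/6$ with probability at least $0.3$. $\square$

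### A.4 Proof of Theorem 4.3 (explicit risk bound)

We keep the notation and the count event of Appendix A.2, but no longer assume that $\sigma$ is small.

**The training event.** By (1), $\tau\log(8K^2/\delta)\le C$. Lemma A.1 and Gaussian concentration show that each of the following holds with probability at least $1-\delta/4$:

1. $\max_i\|\Delta_i\|^2\le C(1+d/m)$.
2. $|\langle\mu_i-\mu_j,\Delta_i-\Delta_j\rangle|\le C\|\mu_i-\mu_j\|$ for all $i,j$.
3. $(\mathbb E\max_i\langle\hat v_i,\Delta_i\rangle^2)^{1/2}\le C$.

The first two use union bounds. In the third, the left side is a $1$-Lipschitz function of $\Delta$ with mean at most $C\sqrt{\tau\log K}$.

Let $\Omega=\max_i\|\Delta_i\|^2-\min_i\|\Delta_i\|^2$. For balanced means, we replace the first event by the two-sided chi-square bound for all $i$. This implies the first event and also $\Omega\le C(1+\sqrt{d/m})$. Thus $\Omega\le C\gamma^2$ for either choice of $\gamma$.

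**Distance to the observed means.** Define
$$Q^2=\sum_iq_i\|v_i\|^2,\qquad\Gamma=\max_i|\langle\hat v_i,Z-\Delta_i\rangle|,\qquad\Theta=\max_i|\langle Z,\Delta_i\rangle|.$$
The Gaussian maximal inequality gives $\|\Gamma\|_{L^2}\le C\gamma$ and $\mathbb E\Theta\le C\sqrt{(1+d/m)\log K}\le C\gamma^2$.

We have $q_i\propto e^{-E_i/2}$, where
$$E_i=\|v_i\|^2+2\langle v_i,Z-\Delta_i\rangle-2\langle Z,\Delta_i\rangle+\|\Delta_i\|^2.$$
As observed in [1], the entropy bound $-\sum_iq_i\log q_i\le\log K$ implies $\sum_iq_iE_i\le\min_iE_i+2\log K$. Hence
$$Q^2-2\Gamma Q\le h^2+2\Gamma h+4\Theta+\Omega+2\log K.$$
Completing the square gives $Q\le h+2\Gamma+\sqrt{4\Theta+\Omega+2\log K}$. Therefore $\|Q\|_{L^2}\le h+C\gamma$.

**Spread of the weights.** Let $S^2=\sum_{i,j}q_iq_j\|\mu_i-\mu_j\|^2$ and $f(Z)=-\sum_iq_iv_i$. Since $\nabla_Zq_i=q_i(\hat\mu_i-\sum_jq_j\hat\mu_j)$, the second event gives
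$$\operatorname{div}f=\tfrac12\sum_{i,j}q_iq_j\langle\mu_i-\mu_j,\hat\mu_i-\hat\mu_j\rangle\ge\tfrac12S^2-CS\ge\tfrac14S^2-C.$$
The function $f$ and its derivatives are bounded, so Gaussian integration by parts yields
$$\mathbb E\operatorname{div}f=\mathbb E\langle Z,f\rangle\le\mathbb E\big[Q\max_i|\langle Z,\hat v_i\rangle|\big]\le C\gamma(h+\gamma).$$
Thus $\|S\|_{L^2}\le C(\sqrt{h\gamma}+\gamma)$.

**The prediction.** Lemma 3.1(a), applied at $y=y_j$, gives $\rho(y_j,\hat y)\le2\sum_iq_i\rho(y_j,y_i)$. By the triangle inequality and compatibility,
$$\rho(y_*,\hat y)\le\sum_jq_j\big[\rho(y_*,y_j)+\rho(y_j,\hat y)\big]\le L(Q+2S).$$
Taking $L^2$ norms proves the theorem. $\square$

### A.5 Proof of Theorem 4.4 (minimax lower bound)

It suffices to treat the two terms of the maximum separately.

**The covering term.** We use a standard two-point argument. Assume $h>0$ and let $0<\epsilon<h/2$. Take real numbers as labels: $K$ observed points in $[-\epsilon,\epsilon]$, including $0$, and $M$ unobserved points in $[h-\epsilon,h]$ together with their negatives. Set
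$$\rho(y,z)=L'|y-z|,\qquad L'=L\,\frac{h-2\epsilon}{h+\epsilon}.$$
Fix a unit vector $e$. In the first instance, $\mu_y=ye$ for all $y$. In the second, the means of the unobserved labels are negated. Both instances are $L$-compatible, have covering radius at most $h$, and generate the same training law.

For an unobserved $w$, the law $\mathcal N(we,I_d)$ belongs to label $w$ in one instance and to $-w$ in the other. Every prediction $z$ satisfies $\rho^2(w,z)+\rho^2(-w,z)\ge2L'^2(h-\epsilon)^2$. For small $\epsilon$ and large $M$, the two risks of any predictor therefore sum to at least $2(1-\eta)L^2h^2$. In one of the instances, $\mathcal R\ge(1-\eta)L^2h^2$ with probability at least $1/2$.

**The noise and estimation terms.** Let $\mathcal Y=\Lambda$, and draw the means independently from $\mathcal N(0,\alpha I_d)$, where
$$\alpha d=\tfrac18\max\big\{\log K,\sqrt{d\log K/m}\big\}.$$
Let all distinct labels be at distance $D=L\sqrt{2e^{-9}\alpha d}$. The Chernoff bound gives $\mathbb P(\chi_d^2\le e^{-9}d)\le e^{-4d}\le K^{-4}$. By a union bound over pairs, compatibility fails with probability at most $1/32$.

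Given the training data and $y_*=y_i$, the feature $x$ is Gaussian with covariance $(1+\alpha_i)I_d$, where $\alpha_i=\alpha/(1+\alpha n_i)$. Given the counts, its mean has expected squared norm $d(\alpha-\alpha_i)$. Its expected KL divergence from $\mathcal N(0,(1+\alpha)I_d)$ is therefore
$$\frac d2\log\frac{1+\alpha}{1+\alpha_i}\le\frac d2\min\{\alpha,\alpha^2n_i\}.$$
Averaging over $i$, the mutual information between $y_*$ and $x$ given the training data is at most $\frac d2\min\{\alpha,\alpha^2m\}\le\frac1{16}\log K$.

Since $K\ge4$, Fano's inequality gives an error probability of at least $7/16$. Some compatible choice of means therefore has expected risk at least $\frac{13}{32}D^2$. Because $\mathcal R\le D^2$, it follows that $\mathcal R\ge D^2/5$ with probability at least $1/4$. $\square$

## Appendix B: Limitations

As in [1], we assume Gaussian features with known identity covariance. The fast rate is relative to $\mathcal C_\Lambda$, and we make no such claim for excess Bayes risk. The leading term of Theorem 4.1 is shown to be tight only in the range of Theorem 4.2(a). We do not know whether the term $(\log K/m)^2$ is necessary, or whether $e^{-cm/d}$ is the exact decay for $m\gg d$. The lower bounds are stated in terms of $h$ and place no restriction on the radius $R$. Minimax optimality is proved for $K\ge4$ and $d\ge\log K$. We have not optimized the universal constants.
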